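\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\WA}{\mathrm{WA}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\BD}{\textsf{BD}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ev}[1]{\langle #1\rangle}

\begin{document}
\title{Interpolation for belief based on inconsistent information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the two-layer logics of B\'ilkov\'a, Frittella, Majer and Nazari, beliefs arise by aggregating probabilities over Belnap-Dunn logic with a weighted average, the minimum, or the maximum. We show that a logical property singles out these three strategies. Consider the strategies that act formula by formula on any number of rationally weighted sources and are anonymous, unanimous, monotone and non-expansive. With bilattice \L ukasiewicz logic as the upper layer, the logic of such a strategy has deductive interpolation if and only if the strategy is one of the three. If sources must be consistent, the minimum drops out. The classification fails once any Lipschitz constant greater than one is allowed. For a fixed number of sources, weighted averages are the only continuous, monotone and unanimous aggregators with interpolation.
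\end{abstract}

\section{Introduction}

Information on different subjects usually comes from different sources, and it is processed in different places. The resulting beliefs have to be put together afterwards. In this paper we ask which ways of forming beliefs allow this, when the information is uncertain and may be incomplete or contradictory.

B\'ilkov\'a, Frittella, Majer and Nazari \cite{BFMN} introduced a logical framework for such information. A source is a non-standard probability \cite{KMR} over Belnap-Dunn logic \BD\ \cite{Belnap,Dunn}. An \emph{aggregation strategy} turns the probabilities that the sources give to a formula into a degree of belief, and a many-valued upper logic reasons about these degrees. Three strategies are proposed in \cite{BFMN}, each motivated by a scenario: the weighted average $\WA$, the cautious $\Min$, and the trusting $\Max$. The framework was later extended to belief functions \cite{BFKMN}. Over classical events, the logic of $\Max$ is the logic of upper probabilities \cite{HP}.

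Many other strategies are in use, such as the median, trimmed means, or mixtures of the minimum and the maximum. The theory of \emph{opinion pooling} \cite{GZ} typically chooses among strategies by requiring the result to be a probability. For strategies acting formula by formula, this leaves only weighted averages \cite{AW,McConway}. Such a criterion cannot explain what $\Min$ and $\Max$ have in common with $\WA$, since they do not preserve probabilities. We use a different one.

\begin{example}[Two committees]\label{ex:committees}
One committee reports on the efficacy and the dosage of a drug, and another on its dosage and its side effects. Each consults its own experts. Both use the same strategy and publish only the resulting degrees of belief. Suppose they agree on every statement about dosage. Could both reports have come from a single panel of experts? If not, the reports exclude each other, although no statement about their common subject expresses a disagreement.
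\end{example}

If the answer is always positive, we say that the strategy has the \emph{merging property}. Its counterpart in the logic is \emph{interpolation}: whatever one report implies about the subject of the other follows from a statement in the shared vocabulary. The link between interpolation and amalgamation properties of this kind is classical \cite{Maksimova}; see \cite{SSP} for modal logics in general. Classical probabilities can be merged \cite{Vorobev}. So can sets of probabilities and lower previsions, when the whole marginal models coincide \cite{CM,MZ}. Our committees only agree on the aggregated numbers, and the sources behind these numbers may be unrelated.

Our main result, Theorem~\ref{thm:main}, concerns all strategies that act formula by formula and are anonymous, unanimous, monotone and non-expansive. \emph{Among them, exactly $\WA$, $\Min$ and $\Max$ have interpolation, and exactly these have the merging property.} The upper logic is the bilattice \L ukasiewicz logic of \cite{BFMN}, and the number of sources is unbounded. Inconsistency plays a real part here: $\Min$ loses both properties if sources are required to be consistent.

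Section~\ref{sec:prelim} fixes the framework and Section~\ref{sec:main} proves the classification. Section~\ref{sec:var} treats consistent sources and a fixed number of sources, and shows that non-expansiveness is a sharp hypothesis.

\section{Preliminaries}\label{sec:prelim}

\subsection{Belnap-Dunn logic and non-standard probabilities}

Let $V$ be a finite set of variables. A \emph{state} over $V$ is a set of literals $p,\neg p$ with $p\in V$. It has a \emph{glut} at $p$ if it contains both literals, and a \emph{gap} if it contains neither. The set $X_V$ of states is ordered by inclusion, and its upward closed subsets are called \emph{events}. For $V\subseteq V'$ we identify an event over $V$ with its preimage in $X_{V'}$.

Formulas of \BD\ are built with $\wedge,\vee,\neg$. A state \emph{supports} $\varphi$ if the negation normal form of $\varphi$ is true when exactly the literals of the state count as true. We write $|\varphi|$ for the set of states supporting $\varphi$. By disjunctive normal forms, the sets $|\varphi|$ are exactly the events other than $\emptyset$ and $X_V$.

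A \emph{source} over $V$ is a probability distribution $P$ on $X_V$. It gives $\varphi$ the positive probability $P(|\varphi|)$ and the negative probability $P(|\neg\varphi|)$. These are the non-standard probabilities of \cite{KMR}, presented on the canonical model.

\subsection{Aggregating probabilities}

A \emph{profile} is a tuple $x\in[0,1]^n$ with $n\geq1$, and $\bar x$ is its arithmetic mean. Profiles of equal length are added and compared coordinatewise.

\begin{definition}
A \emph{strategy} is a map $T$ from profiles to $[0,1]$ which is
\begin{description}
\item[(S1)] \emph{anonymous}: $T(x)$ depends only on the proportion of entries of $x$ taking each value;
\item[(S2)] \emph{unanimous}: $T(t,\dots,t)=t$;
\item[(S3)] \emph{monotone}: $x\leq y$ implies $T(x)\leq T(y)$;
\item[(S4)] \emph{non-expansive}: $|T(x)-T(y)|\leq\max_i|x_i-y_i|$.
\end{description}
\end{definition}

By (S1) we may permute a profile, or repeat all its entries equally often. Rational weights are represented by repeating sources, so $\WA$ becomes the strategy $x\mapsto\bar x$. Condition (S4) says that aggregation does not amplify errors in the sources. Together with (S3) it gives
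\begin{equation}\label{eq:lip}
T(y)\leq T(x)+\max\{0,y_1-x_1,\dots,y_n-x_n\}.
\end{equation}

\begin{example}
The maps $\WA$, $\Min$ and $\Max$ are strategies. So are the quantiles and all their mixtures, including trimmed means and $\theta\Max+(1-\theta)\Min$. Further examples are the power means of exponent at least $1$ and the exponential means. Strategies are closed under minima, maxima and convex combinations.
\end{example}

A list $\bP=(P_1,\dots,P_n)$ of sources over $V$ gives each event $A$ the profile $\bP(A)=(P_1(A),\dots,P_n(A))$. It \emph{realises} the belief
\[
f_\bP(A)=T(\bP(A)).
\]
By (S2), every probability is a realised belief. A \emph{limit belief} over $V$ is a pointwise limit of realised beliefs over $V$.

A probability $\mu$ on $X_V$ is a \emph{mean} of $f$ if $(f,\mu)$ is a limit of pairs $(f_\bP,\frac1n\sum_iP_i)$, where $n$ may vary. By compactness every limit belief has a mean, and it may have many. If $g$ extends $f$ to more variables, then every mean of $g$ restricts to a mean of $f$.

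Beliefs over $V_1$ and $V_2$ are \emph{compatible} if they agree on the events over $V_1\cap V_2$. The strategy has the \emph{merging property} if any two compatible realised beliefs have a realised common extension.

\subsection{Two-layer logics}

We use the bilattice \L ukasiewicz logic of \cite[Section 3.1]{BFMN} as the upper layer. Upper formulas are built from atoms $B\varphi$ using $\wedge,\vee,\sqcap,\sqcup,\supset,\neg,0$. They are evaluated in the product residuated bilattice \cite{JR} on $[0,1]^2$. The four lattice operations act by $\min$ or $\max$ in each coordinate, $\neg$ swaps the coordinates, $0$ denotes $(0,0)$, and
\[
(a_1,a_2)\supset(b_1,b_2)=(\min\{1,1-a_1+b_1\},\ \max\{0,a_1+b_2-1\}).
\]
A belief $f$ gives $B\varphi$ the value $(f(|\varphi|),f(|\neg\varphi|))$. It \emph{satisfies} an upper formula if the first coordinate of its value is $1$. We write $\gamma\vDash_T\alpha$ if every realised belief that satisfies $\gamma$ satisfies $\alpha$.

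\begin{definition}
The strategy $T$ has \emph{(deductive) interpolation} if, whenever $\gamma\vDash_T\alpha$, there is a $\delta$ such that $\gamma\vDash_T\delta$, $\delta\vDash_T\alpha$, and every variable of $\delta$ occurs in both $\gamma$ and $\alpha$.
\end{definition}

Regard a belief over $V$ as a point of the cube whose coordinates are the events $|\varphi|$. A \emph{rational polyhedron} is a finite union of polytopes with rational vertices. We need only one fact about the upper logic:
\begin{quote}
(P) The subsets of the cube defined by upper formulas over $V$ are exactly the rational polyhedra.
\end{quote}
Indeed, all connectives are continuous and piecewise linear with integer coefficients. Conversely, $\supset$ and $0$ act on first coordinates as \L ukasiewicz implication and falsum. Every rational polyhedron in a cube is the set where some \L ukasiewicz formula takes the value $1$ \cite{Mundici}.

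\section{The strategies with interpolation}\label{sec:main}

\begin{theorem}\label{thm:main}
For a strategy $T$, that is, a map satisfying (S1)--(S4), the following are equivalent:
\begin{enumerate}
\item[(i)] $T$ has interpolation;
\item[(ii)] $T$ has the merging property;
\item[(iii)] $T$ is $\WA$, $\Min$ or $\Max$.
\end{enumerate}
\end{theorem}

We first show that (iii) implies (i) and (ii). For the converse we compare two thresholds: the largest average support compatible with vanishing belief, and the smallest compatible with full belief. If they coincide, $T$ is a quantile, and only the two extreme quantiles survive. If they differ, beliefs can be made to constrain their means, and this leads to $T=\WA$.

\subsection{Average, minimum and maximum}

\begin{lemma}\label{lem:positive}
The strategies $\WA$, $\Min$ and $\Max$ have the merging property and interpolation.
\end{lemma}
\begin{proof}
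Let $f_1,f_2$ be compatible realised beliefs over $V_1,V_2$, and put $V_0=V_1\cap V_2$.

For $\WA$, both are probabilities. Their marginals on $X_{V_0}$ coincide, because a singleton is a difference of two events. Take the joint distribution under which they are conditionally independent given the state over $V_0$.

For $\Min$, extend each source of $f_1$ by putting a glut at every variable of $V_2\setminus V_0$. Extend the sources of $f_2$ likewise, and join the two lists. Let $A$ be an event over $V_2$. Let $A^+$ be the event over $V_0$ consisting of the states that belong to $A$ once these gluts are added. Then $A\subseteq A^+$. The extension of a source $P$ of $f_1$ gives $A$ the probability
\[
P(A^+)\geq f_1(A^+)=f_2(A^+)\geq f_2(A).
\]
So the minimum over the joint list is $f_2(A)$. Events over $V_1$ are symmetric.

For $\Max$, use gaps. The event $A^-$ over $V_0$ consisting of the states that belong to $A$ without additions satisfies $A^-\subseteq A$, and $P(A^-)\leq f_1(A^-)=f_2(A^-)\leq f_2(A)$.

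We derive interpolation by projection, as is usual in \L ukasiewicz logic \cite{Mundici}. In each case the realised beliefs over $V$ form a rational polyhedron. For $\Min$ and $\Max$ this holds because one source per event suffices, so that they form a rational piecewise linear image of a product of simplices.

Let $\gamma\vDash_T\alpha$, where $V_1$ and $V_2$ are the variables of $\gamma$ and $\alpha$. By (P), some $\delta$ over $V_0$ defines the set of restrictions to $V_0$ of realised beliefs satisfying $\gamma$. Clearly $\gamma\vDash_T\delta$. A realised belief over $V_2$ satisfying $\delta$ can be merged with one satisfying $\gamma$, so it satisfies $\alpha$. \qed
\end{proof}

The interpolant obtained depends only on $\gamma$ and on the set of shared variables.

\subsection{Gluing and naming}\label{ssec:gluing}

\begin{lemma}\label{lem:glue}
Suppose $T$ has interpolation. Then a limit belief $f_1$ and a compatible realised belief $f_2$ have a common extension which is a limit belief.
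\end{lemma}
\begin{proof}
Suppose not, and let $V_i$ be the variables of $f_i$. The limit beliefs over $V_1\cup V_2$ form a compact set. Hence $f_1$ and $f_2$ have neighbourhoods $N_1$ and $N_2$ in their cubes such that no limit belief restricts into both. We may take $N_1$ to be a closed rational box and $N_2$ a relatively open one.

By (P), let $\gamma$ define $N_1$ and let $\alpha$ define the complement of $N_2$. Then $\gamma\vDash_T\alpha$; let $\delta$ be an interpolant. The realised beliefs in $N_1$ satisfy $\delta$, and $f_1$ is a limit of them. So $f_1$ satisfies $\delta$, and by compatibility so does $f_2$. As $f_2$ is realised, it satisfies $\alpha$. This contradicts $f_2\in N_2$. \qed
\end{proof}

\emph{For the rest of this section, $T$ is a strategy satisfying (i) or (ii).} Let $\K$ be the class of limit beliefs if (i) holds, and the class of realised beliefs otherwise. In both cases we can \emph{glue}:
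\begin{quote}
(G) Two compatible members of $\K$, at least one of them realised, have a common extension in $\K$.
\end{quote}
Before gluing we always rename variables so that only the indicated ones are shared.

Let $f\in\K$, let $A$ be an event, and let $r$ be a fresh variable. Consider the monotone map on states which adds the literal $r$ to the states in $A$ and leaves the others unchanged. Pushing $f$ forward along it gives an extension of $f$ in $\K$, realised if $f$ is. We say that $A$ is \emph{named} by $r$. To evaluate a combination by $\cap$ and $\cup$ of old events and $|r|$ in this extension, one replaces $|r|$ by $A$.

Suppose a chain $A_0\subseteq\dots\subseteq A_k$ is named by $r_0,\dots,r_k$. Each event over these variables pulls back to $\emptyset$, to the whole space, or to some $A_j$, in a way that does not depend on the chain. So the restriction to $r_0,\dots,r_k$ depends only on the numbers $f(A_j)$. We can therefore glue along chains with equal values. Note, however, that the sources behind the glued belief need not treat $|r_j|$ and $A_j$ alike.

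An \emph{interval} is a pair of events $A\subseteq A'$. Its \emph{difference} is the set $A'\setminus A$. Under a belief $f$, its \emph{type} is $(f(A),f(A'))$ and its \emph{length} is $f(A')-f(A)$. Consider the following property.
\begin{quote}
(Z) For every $f\in\K$, an interval has length $0$ whenever its difference is contained in the difference of an interval of length $0$.
\end{quote}

\begin{lemma}\label{lem:Z}
If (Z) holds, then $T=\WA$.
\end{lemma}
\begin{proof}
Let $f$ be realised and let $C,D$ be events. Put $A_0=C\cap D$, $A_1=C$ and $A_2=C\cup D$. On two new variables $c,d$, let $Q$ be the probability which gives the states $\{c,d\},\{c\},\{d\},\emptyset$ the masses
\[
f(A_0),\quad f(A_1)-f(A_0),\quad f(A_2)-f(A_1),\quad 1-f(A_2).
\]
Put $A_0'=|c\wedge d|$, $A_1'=|c|$ and $A_2'=|c\vee d|$, so that $Q(A_j')=f(A_j)$. Name both chains by $r_0,r_1,r_2$ and glue, obtaining $h\in\K$.

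Call a state \emph{idle} if it lies in the difference of an interval of length $0$ under $h$. Two events that differ only in idle states have the same value. Indeed, each is reached from their intersection through a chain of events by adding one idle state at a time, and by (Z) each step has length $0$.

We have $h(|r_j|\cap A_j)=h(|r_j|\cup A_j)$, and likewise for $A_j'$. So $A_j$ and $A_j'$ differ only in idle states. The same then holds for $D=A_0\cup(A_2\setminus A_1)$ and $|d|=A_0'\cup(A_2'\setminus A_1')$. Hence
\[
f(D)=Q(|d|)=f(C\cap D)+f(C\cup D)-f(C).
\]

We finish as in the classical characterisation of linear pooling \cite{AW,McConway}. Given profiles with $x+y\leq1$, choose sources and events with $\bP(C)=x$, $\bP(D)=y$ and $\bP(C\cap D)=0$. We get $T(x+y)=T(x)+T(y)$. A monotone additive map on $[0,1]^n$ is linear. So $T(x)=\sum_iw_ix_i$, where $w_i\geq0$ and, by (S2), $\sum_iw_i=1$. By (S1) the weights are equal.~\qed
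\end{proof}

\subsection{Strategies with equal thresholds}

For $\eta>0$ put
\[
m_0(\eta)=\sup\{\bar x\mid T(x)\leq\eta\},\qquad m_1(\eta)=\inf\{\bar x\mid T(x)\geq1-\eta\}.
\]
The \emph{thresholds} $m_0$ and $m_1$ are the monotone limits of these numbers as $\eta\to0$. For every $\eta>0$ there are profiles $y,z$ with
\begin{equation}\label{eq:witness}
T(y)\leq\eta,\qquad \bar y>m_0-\eta,\qquad T(z)\geq1-\eta,\qquad \bar z<m_1+\eta.
\end{equation}

\begin{lemma}\label{lem:count}
Let $y,z\in[0,1]^n$ satisfy $T(y)\leq\eta$ and $T(z)\geq1-\eta$, where $\eta<\frac12$. Then for some $k\in\{1,\dots,n\}$, at least $k$ entries of $z$ are $\geq1-2\eta$ and at most $k-1$ entries of $y$ are $>2\eta$. For this $k$,
\[
\bar y-2\eta\leq k/n\leq\bar z+2\eta.
\]
In particular, $m_0\leq m_1$.
\end{lemma}
\begin{proof}
Sort both profiles in decreasing order. By \eqref{eq:lip}, $z_k-y_k\geq1-2\eta$ for some $k$. Then $z_i\geq1-2\eta$ for $i\leq k$, and $y_i\leq2\eta$ for $i\geq k$. Summing gives the bounds on $k/n$. Any two profiles can be brought to the same length, so $m_0(\eta)\leq m_1(\eta)+4\eta$. \qed
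\end{proof}

\begin{lemma}\label{lem:equal}
If $m_0=m_1$, then $T$ is $\Min$ or $\Max$.
\end{lemma}
\begin{proof}
Put $p=m_0=m_1$. We first show that $T$ is a quantile, in the following sense. For all profiles $x$ and all $t\in[0,1]$:
\begin{enumerate}
\item[(a)] if the proportion of entries $>t$ is less than $p$, then $T(x)\leq t$;
\item[(b)] if the proportion of entries $\geq t$ is greater than $p$, then $T(x)\geq t$.
\end{enumerate}
For (a), let $q<p$ be the proportion. If $q=0$, use (S2) and (S3). Otherwise take $y,z$ as in \eqref{eq:witness} with $3\eta<p-q$. Bring $x,y,z$ to a common length $n$ and sort them in decreasing order. Lemma~\ref{lem:count} gives $k$ with $|k/n-p|\leq3\eta$. For $j=qn$ we have $j<k$ and
\[
p-\eta\leq\bar y\leq q+(k/n-q)y_j+2\eta,\qquad\text{so}\qquad y_j\geq\frac{p-q-3\eta}{p-q+3\eta}.
\]
Now $x_i-y_i\leq1-y_j$ for $i\leq j$, and $x_i-y_i\leq t$ for $i>j$. By \eqref{eq:lip}, $T(x)\leq\eta+\max\{t,1-y_j\}$. Letting $\eta\to0$ proves (a).

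This argument used only (S1)--(S4). Applying it to the strategy $x\mapsto1-T(1-x)$, whose thresholds both equal $1-p$, gives (b).

If $p=0$, then (b) gives $T=\Max$. If $p=1$, then (a) gives $T=\Min$. We exclude $0<p<1$ by a trading argument of the kind used for weighted voting \cite{TZ}.

Choose positive rationals $u,\varepsilon$ with $u+3\varepsilon<p<u+4\varepsilon$ and $u+7\varepsilon<1$. Over the variables $a_1,a_2,a_3,c$, let $f_1$ be realised by sources concentrated on single states, in the following proportions:
\[
\begin{array}{c|c|c|c|c|c}
\ \{a_1,a_2,a_3,c\}\ &\ \{a_1\}\ &\ \{a_2\}\ &\ \{a_3,c\}\ &\ \{a_3\}\ &\emptyset\\ \hline
u&3\varepsilon&2\varepsilon&\varepsilon&\varepsilon&\ 1-u-7\varepsilon
\end{array}
\]
Obtain $f_2$ by exchanging $a_1$ with $a_2$ and replacing $c$ by a new variable $d$. By (a) and (b), an event over $a_1,a_2,a_3$ has value $1$ under either belief if it contains at least two of the states $\{a_1\},\{a_2\},\{a_3\}$, and value $0$ otherwise. So $f_1$ and $f_2$ are compatible. Glue them to obtain $h$.

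For $i\in\{1,2\}$ and $e\in\{c,d\}$ put
\[
E_{i,e}=|(a_1\wedge a_2)\vee(a_1\wedge a_3)\vee(a_2\wedge a_3)\vee a_i\vee(a_3\wedge e)|.
\]
Then $h(E_{1,c})=h(E_{2,d})=1$ and $h(E_{2,c})=h(E_{1,d})=0$. Every state lies in as many of the first two events as of the last two. Indeed, a state containing at least two of the $a_i$ lies in all four, and the other cases are immediate.

Take a realised belief within $\eta=1/7$ of $h$. Let $z,z'$ be its profiles on the first two events and $y,y'$ those on the last two. Then $z+z'=y+y'$. By Lemma~\ref{lem:count}, the total number of entries $\geq1-2\eta$ in $z,z'$ exceeds the total number of entries $>2\eta$ in $y,y'$. So there are an index $i$ and $l\in\{1,2\}$ such that $l$ of $z_i,z_i'$ are $\geq1-2\eta$, while at most $l-1$ of $y_i,y_i'$ are $>2\eta$. Thus
\[
l(1-2\eta)\leq z_i+z_i'=y_i+y_i'\leq l-1+2\eta(3-l).
\]
This says $1\leq6\eta$, a contradiction. \qed
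\end{proof}

\subsection{Strategies with distinct thresholds}\label{ssec:distinct}

We now assume $m_0<m_1$. The first step is to force names to keep their meaning, on average over the sources, in every further extension.

We use the following device. Let $G$ be an antichain of states, and let $U$ be the set of states strictly above some member of $G$. For every $H\subseteq G$, the set $\ev H=U\cup H$ is an event, and $U\cap G=\emptyset$. In particular, a source concentrated on $G$ gives $\ev H$ the same probability as $H$.

\begin{lemma}\label{lem:pin}
Let $f'$ arise from $f\in\K$ by naming $A,A'$ by $r,r'$, and let $\varepsilon>0$. Then $f'$ has an extension $f^*\in\K$, realised if $f$ is, such that every mean $\mu$ of $f^*$ satisfies
\[
\mu\big((|r|\mathbin{\triangle}A)\cup(|r'|\mathbin{\triangle}A')\big)\leq\varepsilon,
\]
where $\triangle$ denotes symmetric difference.
\end{lemma}
\begin{proof}
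Let $S$ be the range of the naming map. Within $S$, the event $|r|$ coincides with $A$, and $|r'|$ with $A'$.

Fix a small $\eta>0$ and take $y,z$ as in \eqref{eq:witness}, both indexed by $\mathbb Z_N$. Rounding $y$ down and $z$ up, we may assume that all entries are multiples of $1/M$ for some $M$. For each $\omega=(s,j,l)\in S\times\mathbb Z_N\times\mathbb Z_M$ take a fresh variable $e_\omega$, and put $g_\omega=s\cup\{e_\omega\}$. These states form an antichain $G$.

Suppose first that $f$ is realised. Then $f'$ is realised by sources $P_1,\dots,P_n$ concentrated on $S$. For $i\leq n$ and $j\in\mathbb Z_N$, let the source $P_{ij}$ draw $s$ according to $P_i$, draw $l$ uniformly and independently, and return $g_{(s,j,l)}$. By (S1), the belief $f^*$ realised by these $nN$ sources extends $f'$.

For $(a,b)\in\mathbb Z_N\times\mathbb Z_M$ put
\[
Y_{ab}=\{g_{(s,j,l)}\mid ((l+b)\bmod M)<My_{j+a}\},
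\]
and define $Z_{ab}$ in the same way from $z$. The source $P_{ij}$ gives $\ev{Y_{ab}}$ the probability $y_{j+a}$, and similarly for $z$. By (S1) again,
\begin{equation}\label{eq:tests}
f^*(\ev{Y_{ab}})=T(y)\leq\eta,\qquad f^*(\ev{Z_{ab}})=T(z)\geq1-\eta.
\end{equation}
If $f$ is only a limit belief, apply this construction to realised beliefs converging to $f$. The variables do not change, so we can take the limit $f^*$ of a subsequence. It extends $f'$ and satisfies \eqref{eq:tests}.

Now let $\mu$ be any mean of $f^*$. By \eqref{eq:tests} and the definition of a mean,
\[
\mu(\ev{Y_{ab}})\leq m_0(2\eta),\qquad\mu(\ev{Z_{ab}})\geq m_1(2\eta).
\]
Each state of $G$ lies in a proportion $\bar y$ of the sets $Y_{ab}$, and in a proportion $\bar z$ of the sets $Z_{ab}$. Averaging over $(a,b)$ gives
\[
\mu(U)+\bar y\,\mu(G)\leq m_0(2\eta),\qquad\mu(U)+\bar z\,\mu(G)\geq m_1(2\eta).
\]
Subtracting and using \eqref{eq:witness}, we obtain
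\[
\mu(G)\geq\frac{m_1(2\eta)-m_0(2\eta)}{m_1-m_0+2\eta}.
\]
As $m_0<m_1$, the right-hand side is at least $1-\varepsilon$ for small $\eta$. All states of $G$ restrict to states of $S$, so the lemma follows. \qed
\end{proof}

Call a pair $(u,u')$ with $0\leq u\leq u'\leq1$ \emph{thin} if for every $\varepsilon>0$ some $f\in\K$ has an interval of type $(u,u')$ whose difference has probability at most $\varepsilon$ under \emph{every} mean of $f$. Each pair $(u,u)$ is thin: take a probability $f$, an event $A$ with $f(A)=u$, and the interval $(A,A)$. Gluing allows us to transfer thinness from one belief to another.

\begin{lemma}\label{lem:transfer}
Let $g\in\K$ have intervals $(C,C')$ and $(D,D')$ with $D'\setminus D\subseteq C'\setminus C$. Suppose that the type $(u,u')$ of $(C,C')$ is thin, and that $g$ is realised or $u=u'$. Then the type of $(D,D')$ is thin.
\end{lemma}
\begin{proof}
Given $\varepsilon$, let $f$ and $(A,A')$ witness the thinness of $(u,u')$. If $u=u'$, take the realised witness just described. Name $A,A'$ by $r,r'$ and take $f^*$ from Lemma~\ref{lem:pin}. Every mean of $f^*$ gives $|r'|\setminus|r|$ probability at most $2\varepsilon$.

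Name $C,C'$ by $r,r'$ in $g$, and glue the result with $f^*$. One of the two beliefs is realised, so (G) gives $h\in\K$. Put
\[
E=D\cup(D'\cap|r|),\qquad E'=D\cup(D'\cap|r\vee r'|).
\]
Replacing $|r|,|r'|$ by $C,C'$ turns these events into $D$ and $D'$. Hence $(E,E')$ has type $(g(D),g(D'))$ under $h$. Its difference is contained in $|r'|\setminus|r|$, so it has probability at most $2\varepsilon$ under every mean of $h$. \qed
\end{proof}

Let $\Lambda=\{u'-u\mid(u,u')\text{ is thin}\}$.

\begin{lemma}\label{lem:lambda}
The set $\Lambda$ is an initial segment of $[0,1]$ containing $0$. A pair $(u,u')$ is thin iff $u'-u\in\Lambda$. For every profile $d$,
\begin{equation}\label{eq:level}
T(d)\in\Lambda\quad\text{iff}\quad\bar d\in\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
We first prove the following for profiles $x\leq y$ and $x'\leq y'$ of the same length:
\begin{quote}
$(*)$ If $y'-x'\leq y-x$ and $(T(x),T(y))$ is thin, then $(T(x'),T(y'))$ is thin.
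\end{quote}
Let $G=\{(a,b)\in\{0,1,2\}^2\mid b=1\text{ implies }a=1\}$. Identify $G$ with an antichain of states, using one variable for each element. Choose a source $P_i$ on $G$ whose two marginals are
\[
(x_i,\ y_i-x_i,\ 1-y_i)\qquad\text{and}\qquad(x_i',\ y_i'-x_i',\ 1-y_i').
\]
To do so, give $(1,1)$ the mass $y_i'-x_i'$ and couple the remaining masses arbitrarily. The events
\[
C=\ev{a=0},\quad C'=\ev{a\leq1},\quad D=\ev{b=0},\quad D'=\ev{b\leq1}
\]
have profiles $x,y,x',y'$, and $D'\setminus D\subseteq C'\setminus C$. So Lemma~\ref{lem:transfer} gives $(*)$.

The first two claims of the lemma follow from $(*)$ for profiles of length one. Applying $(*)$ in both directions then shows that, whenever $x+d\leq1$,
\begin{equation}\label{eq:shift}
T(d)\in\Lambda\quad\text{iff}\quad T(x+d)-T(x)\in\Lambda.
\end{equation}

We now equalise the entries of $d$ by transfers, as in the theory of majorisation \cite{HLP}. If $d$ is not constant, we may assume $d_1>\bar d>d_2$. Put $t=\bar d-d_2$ and
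\[
d'=(d_2+t,\ d_1-t,\ d_3,\dots,d_n),\qquad x=(0,t,0,\dots,0).
\]
Both $x+d$ and $x+d'$ are profiles, and they differ by a transposition. By (S1) and \eqref{eq:shift}, $T(d)\in\Lambda$ iff $T(d')\in\Lambda$. The profile $d'$ has mean $\bar d$, and more entries equal to $\bar d$ than $d$ has. After finitely many steps we reach the constant profile, and (S2) gives \eqref{eq:level}. \qed
\end{proof}

\begin{lemma}\label{lem:distinct}
If $m_0<m_1$, then $T=\WA$.
\end{lemma}
\begin{proof}
Let $(u,u')$ be thin and $\varepsilon>0$. Approximating a witness together with one of its means, we find profiles $x\leq y$ with
\begin{equation}\label{eq:close}
|T(x)-u|\leq\varepsilon,\qquad|T(y)-u'|\leq\varepsilon,\qquad\bar y-\bar x\leq2\varepsilon.
\end{equation}
Put $\lambda=\sup\Lambda$. If $\lambda=1$, then $(\varepsilon,1-\varepsilon)$ is thin for all small $\varepsilon$. So \eqref{eq:close} gives $m_1(2\varepsilon)\leq m_0(2\varepsilon)+2\varepsilon$, contrary to $m_0<m_1$.

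Suppose $0<\lambda<1$. Choose $u<\lambda<u'$ in $[0,1]$ with $u'-u<\lambda$. This pair is thin, so we can take $x,y$ as in \eqref{eq:close}. For small $\varepsilon$ we have $T(y)>\lambda$. By \eqref{eq:level}, $\bar y\geq\lambda$, and hence $\bar x\geq\lambda-2\varepsilon$.

Put $\theta=3\varepsilon/(1-\lambda)$, which is less than $1$ for small $\varepsilon$. The profile $x^+=x+\theta(1-x)$ has mean at least $\lambda+\varepsilon$. By \eqref{eq:level}, $T(x^+)\geq\lambda$. By (S4),
\[
u+\varepsilon\geq T(x)\geq\lambda-\theta.
\]
Letting $\varepsilon\to0$ contradicts $u<\lambda$.

Therefore $\Lambda=\{0\}$. The case $u=u'$ of Lemma~\ref{lem:transfer} now gives (Z), and Lemma~\ref{lem:Z} applies. \qed
\end{proof}

Theorem~\ref{thm:main} follows. Condition (iii) implies (i) and (ii) by Lemma~\ref{lem:positive}. Each of (i) and (ii) implies (iii) by Lemmas~\ref{lem:count}, \ref{lem:equal} and~\ref{lem:distinct}.

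\section{Varying the assumptions}\label{sec:var}

\subsection{Consistent sources}

To merge two $\Min$-beliefs, we let each source assert everything about the subject it does not cover. We now show that inconsistency cannot be avoided here. Call a source \emph{consistent} if it is concentrated on states without gluts.

\begin{corollary}
If only consistent sources are admitted, then a strategy has interpolation iff it has the merging property iff it is $\WA$ or $\Max$.
\end{corollary}
\begin{proof}
Replace $X_V$ by the poset of states without gluts. Every event other than $\emptyset$ and $X_V$ is still of the form $|\varphi|$, so (P) persists. The proof of Lemma~\ref{lem:positive} for $\WA$ and $\Max$ introduces no gluts. Neither do Subsections~\ref{ssec:gluing}--\ref{ssec:distinct}, where states are formed only by adding positive literals of fresh variables. It remains to refute (G) for $\Min$. Since one source per event suffices, all its limit beliefs are realised.

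Over $a,b,r,r'$, consider the four classical states in which $r$ has the value of $a\wedge b$ and $r'$ has the value of $\neg a\wedge\neg b$. They are maximal, so they form an event. Let $Q_1$ be uniform on the two where $a$ and $b$ agree, and let $Q_2$ be uniform on the other two. Let $f_1$ be their minimum. A consistent source $P\geq f_1$ is concentrated on the four states and has $P(|a|)=P(|b|)=\frac12$. Hence $P(|r|)=P(|r'|)$.

On the states $\{r,\neg r'\}$, $\{\neg r,\neg r'\}$, $\{\neg r,r'\}$, the marginals of $Q_1$ and $Q_2$ are $(\frac12,0,\frac12)$ and $(0,1,0)$. The distribution $(\frac12,\frac12,0)$ dominates their minimum on every event. Add a fresh literal $q$ to all states of the two marginals, and $\neg q$ to all states of the third distribution. Let $f_2$ be the minimum of these three sources.

Then $f_2$ is compatible with $f_1$, and $f_2(|q\vee r'|)=0$, while $f_2(|q\vee r|)=\frac12$. A common extension would have a source $P\geq f_1$ with $P(|q\vee r'|)=0$ and $P(|q\vee r|)\geq\frac12$. This gives $P(|r|)\geq\frac12$ and $P(|r'|)=0$, a contradiction. \qed
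\end{proof}

\subsection{A fixed number of sources}

Merging $\Min$-beliefs or $\Max$-beliefs also enlarges the list of sources. When the number of sources is fixed, we get a classification without (S1) and (S4). For $F:[0,1]^n\to[0,1]$, define realised beliefs, merging and interpolation as before, using lists of exactly $n$ sources.

\begin{theorem}
Let $F:[0,1]^n\to[0,1]$ be continuous, monotone and unanimous. Then $F$ has interpolation iff it has the merging property iff $F(x)=\sum_iw_ix_i$ for some weights $w_i\geq0$ with sum $1$.
\end{theorem}
\begin{proof}
A weighted average realises exactly the probabilities, so it has both properties by Lemma~\ref{lem:positive}.

Conversely, assume either property. By continuity and compactness, all limit beliefs are realised. The proof of Lemma~\ref{lem:glue} applies, so (G) holds. The proof of Lemma~\ref{lem:Z} does not use (S4), and uses (S1) only to make the weights equal. So it suffices to prove (Z).

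Suppose that, under $f$, the interval $(C,C')$ has length $0$ and $(D,D')$ has length $\ell>0$, where $D'\setminus D\subseteq C'\setminus C$. Fix $m\geq1$. For $1\leq j\leq m$, take a copy of $f$ on its own variables, with events $C_j,C_j',D_j,D_j'$. Name $C_j$ by each of $r_0,\dots,r_{j-1}$, and $C_j'$ by each of $r_j,\dots,r_m$.

In every copy, an event over $r_0,\dots,r_m$ has value $1$ if it contains the empty state, value $0$ if it omits the state $\{r_0,\dots,r_m\}$, and value $f(C)$ otherwise. So we can glue the copies one after another. The result is realised by sources $P_1,\dots,P_n$.

Put $R_j=|r_0\vee\dots\vee r_j|$. The interval
\[
\big(D_j\cup(D_j'\cap R_{j-1}),\ D_j\cup(D_j'\cap R_j)\big)
\]
has length $\ell$, and its difference lies in $R_j\setminus R_{j-1}$. These $m$ sets are disjoint. So for some $j$ we have $\sum_iP_i(R_j\setminus R_{j-1})\leq n/m$. For large $m$ this contradicts the uniform continuity of $F$. \qed
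\end{proof}

\subsection{Amplifying errors}

\begin{proposition}
For every rational $L>1$ there is a map other than $\WA$, $\Min$ and $\Max$ which satisfies (S1)--(S3), is $L$-Lipschitz in the maximum norm, and has interpolation and the merging property.
\end{proposition}
\begin{proof}
The function $\rho(t)=\max\{t/2,\ 1-L(1-t)\}$ is a convex increasing bijection of $[0,1]$ with $\rho(t)<t$ for $0<t<1$. Put
\[
T(x)=\max\{\bar x,\ \rho(\Max(x))\}.
\]
This map satisfies (S1)--(S3) and is $L$-Lipschitz. It differs from the three strategies, since $T(0,1)=1$ and $T(0,\frac12)<\frac12$.

We claim that $T$ realises exactly the beliefs $\rho\circ g$, where $g$ is realised by $\Max$. Given $n$ sources for $g$, add $n$ sources concentrated on the empty state. On every event other than $X_V$, the average is now at most $g/2\leq\rho\circ g$. So $T$ realises $\rho\circ g$.

Conversely, a belief realised by $T$ has the form $\rho\circ\max\{\rho^{-1}\circ P,\ g\}$, where $P$ is a probability and $g$ is realised by $\Max$. As $\rho^{-1}$ is concave, $\rho^{-1}\circ P$ is a monotone submodular function on the subsets of $X_V$, with value $0$ on $\emptyset$ and $1$ on $X_V$. Every such function is the maximum of finitely many probabilities \cite{Shapley}. This proves the claim.

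Since $\rho$ is injective, $T$ inherits the merging property from $\Max$. Its realised beliefs form a rational polyhedron, so interpolation follows as in Lemma~\ref{lem:positive}. \qed
\end{proof}

\section{Conclusion and further directions}

Among the strategies satisfying (S1)--(S4), the three proposed in \cite{BFMN} are the only ones whose beliefs can always be assembled from compatible parts. For every other one, including the median and the trimmed means, the committees of Example~\ref{ex:committees} can contradict each other while agreeing on their whole common subject. For $\Min$, it is the admission of inconsistent sources that rules this out. This is a structural reason for using \BD\ as the logic of events.

Several questions remain. Our naming construction uses gaps, so the proof does not classify the strategies with interpolation when all sources are classical. Nor does it treat the other upper logic of \cite{BFMN}, \L ukasiewicz logic with bilattice negation, because we rely on the definability property (P). Without (S4) there are further solutions, and it would be interesting to describe their logics. Finally, the same question can be asked about rules that do not act formula by formula, such as Dempster's rule of combination.

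\end{document}
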